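\documentclass[12pt]{article}

\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage{geometry}
\usepackage{palatino}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\OPT}{\mathrm{OPT}_{\mathrm{LP}}}
\newcommand{\UCB}{\mathrm{UCB}}
\newcommand{\LCB}{\mathrm{LCB}}
\newcommand{\bLCB}{\mathbf{LCB}}
\newcommand{\rad}{\mathrm{rad}}
\newcommand{\Rew}{\mathrm{Rew}}
\newcommand{\Con}{\mathrm{Con}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bu}{\boldsymbol{u}}

\title{Online Resource Allocation with Advice:\\ A Short Regret Analysis via Square Roots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit online resource allocation with bandit feedback, time-varying demands and predictions of the total demand. The main theorem of Lyu and Cheung bounds the regret of their algorithm OA-UCB in this model. We give a short, self-contained proof of that theorem, for the same algorithm, under the same assumptions and with the same success probability. The idea is to compare the square roots of rewards and consumptions. On this scale, the width of a confidence interval has a bound that does not involve the mean, so the triangle inequality adds up all the estimation errors in one step. The proof uses one exponential supermartingale, needs no variance estimate and no self-bounding inequality, and gives explicit constants.
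\end{abstract}

\section{Introduction}

In online resource allocation, a decision maker (DM) spends fixed stocks of resources on a stream of customers in order to earn reward. The DM often has to learn from experience what each action earns and consumes, while the number of customers changes from period to period. \citet{LC23} model this situation with an arbitrary demand sequence and an oracle that keeps updating a forecast of the total demand. Their main result (Theorem 2 in their paper) bounds the regret of the Online-Advice-UCB algorithm (OA-UCB) by a learning term, a prediction term and an online convex optimization (OCO) term.

Most of the work in their proof goes into the learning term. This term scales with the optimal reward and the budget, and to achieve this the confidence radius must shrink with the empirical mean. The total estimation error then depends on the very totals that are being estimated. The existing proof resolves this circularity by passing between empirical and true radii, summing the radii action by action, and solving quadratic inequalities for the reward and for the consumption. Can these steps be avoided?

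They can, by a change of scale. If $x$ lies within the confidence radius of an average $v$ of $N$ samples, then
\[
\big|\sqrt{x}-\sqrt{v}\big|\le 3\sqrt{\ln(1/\delta)/N},
\]
and the right side involves neither $x$ nor $v$. Moreover, the square root of a demand-weighted total $\sum_t q_tx_t$ is the Euclidean norm of the vector $(\sqrt{q_tx_t})_t$. The triangle inequality therefore compares the square roots of the estimated and true totals directly. We stay on this scale until the last step of the analysis.

\subsection{Main Contributions}

\textbf{Estimation errors.} One application of the triangle inequality controls the cumulative estimation error, for the reward and for each resource alike (Lemmas \ref{lem:root} and \ref{lem:conf}). The regret bound follows with no lower-order terms to absorb. This is the main simplification.

\textbf{Concentration.} A single elementary inequality (Lemma \ref{lem:conc}) both justifies the confidence radius and compares realized totals with their conditional means. It replaces the two Bernstein-type inequalities, the empirical variance estimate, the Chernoff bound and the martingale Bernstein inequality in Appendix D of \citet{LC23}.

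\textbf{A complete analysis.} We prove their Theorem 2 in full, with explicit constants (Theorem \ref{thm:main}). We assume none of their lemmas, and we also prove the guarantee of the OCO subroutine.

\subsection{Literature Review}

The proof draws on three lines of work.

\textbf{Bandits with Knapsacks (BwK):} The case of constant demand is the BwK problem of \citet{BKS13}. The mean-dependent confidence radius and its customary analysis appear in \citet{BDKS15} and \citet{AD14}, and \citet{SS21} isolate the role of sums of confidence radii. The closest work is \citet{LC23}, with its conference version \citep{LC23icml}. The model, the algorithm and the theorem are theirs, and our Lemma \ref{lem:dual} is a condensed form of their primal-dual argument. One-sided bounds between square roots also occur in their Appendix D, as the result of solving the quadratic inequalities. \citet{HLX26} treat covering constraints with a related algorithm, and keep the same radius and the customary concentration argument.

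\textbf{Square roots and concentration:} The square root is the classical variance-stabilizing transformation for counts \citep{Ans48}, and \citet{Oka59} gives binomial tail bounds on this scale. \citet{FK21} and \citet{Ayo24} use Hellinger-type distances to obtain guarantees that scale with the optimal cost, in contextual bandits and in batch reinforcement learning respectively. We apply the same principle to confidence bounds under resource constraints, where we know of no earlier use of it. The exponential comparison of a sum of $[0,1]$-valued variables with the sum of their conditional means goes back to \citet{Fre73}. Taking a union bound over a grid of exponents is a standard device.

\textbf{Adaptive exponential weights:} OA-UCB prices the resources with AdaHedge, which is due to \citet{REGK14}. Our proof of Lemma \ref{lem:oco} is their mixability-gap argument, with Hoeffding's lemma in place of Bernstein's bound.

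\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, and $\Delta_n$ for the set of probability vectors in $\mathbb{R}^n$. Logarithms are natural. Besides elementary convexity, we use two textbook facts.
\begin{itemize}
\item \emph{Ville's inequality} \citep{Vil39}: a nonnegative supermartingale $(W_n)$ with $W_0=1$ satisfies $\mathbb{P}(\sup_n W_n\ge 1/\delta)\le\delta$.
\item \emph{Hoeffding's lemma} \citep{Hoe63}: if $Y$ takes values in an interval of length $s$, then $\ln\mathbb{E}[e^Y]\le\mathbb{E}[Y]+s^2/8$.
\end{itemize}

\section{Model}

We recall the model of \citet{LC23}. There are $T$ time steps, a set $\mathcal{A}$ of $K$ actions, and $d\ge1$ resources, each with budget $B=bT>0$. The demands $q_1,\dots,q_T\in(0,\overline q]$ are fixed in advance and hidden from the DM. Their total is $Q=\sum_{t=1}^Tq_t$.

Action $a$ has an unknown outcome distribution $P_{a,t}$ on $[0,1]^{d+1}$ at time $t$. This distribution may depend on $t$, but its mean $(r(a);c(a,1),\dots,c(a,d))$ does not. The set $\mathcal{A}$ contains a null action $a_0$, whose outcome is always zero. A null resource, with index $d+1$, is never consumed, so $c(a,d+1)=0$.

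\textbf{Dynamics.} At time $t$ the DM receives a prediction $\hat Q_t\in(0,\overline qT]$ of $Q$, which is a function of $q_1,\dots,q_{t-1}$. The DM selects $A_t$, and then sees $q_t$ and a fresh sample $(R_t;C_{t,1},\dots,C_{t,d})\sim P_{A_t,t}$. The step earns $q_tR_t$ and uses $q_tC_{t,i}$ units of resource $i$. Let $\tau$ be the first time at which the cumulative use of some resource exceeds $B$, with $\tau=T+1$ if this never happens. Only $a_0$ is played after $\tau$. The reward and the consumptions before $\tau$ are
\[
\Rew=\sum_{t<\tau}q_tR_t,\qquad \Con_i=\sum_{t<\tau}q_tC_{t,i}.
\]

\textbf{Regret.} As in the original theorem, the quantity to be bounded is $\OPT-\Rew$, where
\begin{equation}\label{eq:lp}
\OPT=\max_{\bu\in\Delta_K}\Big\{Q\sum_a u_ar(a)\ :\ Q\sum_a u_ac(a,i)\le B\ \text{ for all } i\in[d]\Big\}.
\end{equation}
The null action makes this program feasible, and $0\le\OPT\le Q$.

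\section{Algorithm and Analysis}

Section \ref{sec:conf} treats the confidence bounds and contains the new argument. Section \ref{sec:alg} recalls OA-UCB, Section \ref{sec:thm} states its regret bound, and Section \ref{sec:sketch} outlines the proof. The appendices give every proof in full.

\subsection{Confidence Bounds}\label{sec:conf}

Let $\delta$ be the confidence parameter, and put $\ell=\ln(1/\delta)$. We assume $\ell\ge1$ throughout, since Theorem \ref{thm:main} is vacuous otherwise. OA-UCB uses the radius
\[
\rad(v,N)=\sqrt{\frac{2v\ell}{N}}+\frac{4\ell}{N}.
\]
We need two properties of it.

\begin{lemma}\label{lem:conc}
Let $V_1,\dots,V_T\in[0,1]$ be adapted to a filtration $(\mathcal{H}_t)$. Put $S_n=\sum_{t\le n}V_t$ and $M_n=\sum_{t\le n}\mathbb{E}[V_t\mid\mathcal{H}_{t-1}]$. With probability at least $1-2\lceil\sqrt T\rceil\delta$,
\[
|S_n-M_n|\le\rad(S_n,1)\qquad\text{for all }0\le n\le T.
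\]
\end{lemma}

\begin{lemma}\label{lem:root}
If $x,v\ge0$ and $|x-v|\le\rad(v,N)$, then $|\sqrt x-\sqrt v|\le3\sqrt{\ell/N}$.
\end{lemma}

Appendices \ref{app:conc} and \ref{app:root} give the proofs. Lemma \ref{lem:conc} does not require independence. This is useful because the samples of an action are drawn at adaptively chosen times, from distributions that change over time.

Let $N^+_{t-1}(a)=\max\{1,\sum_{s<t}\mathbf{1}\{A_s=a\}\}$. The sample means $\hat R_t(a)$ and $\hat C_t(a,i)$ are the sums of $R_s$ and of $C_{s,i}$ over $\{s<t:A_s=a\}$, divided by $N^+_{t-1}(a)$. The confidence bounds are
\begin{align*}
\UCB_{r,t}(a)&=\min\big\{\hat R_t(a)+\rad(\hat R_t(a),N^+_{t-1}(a)),\,1\big\},\\
\LCB_{c,t}(a,i)&=\max\big\{\hat C_t(a,i)-\rad(\hat C_t(a,i),N^+_{t-1}(a)),\,0\big\},\qquad i\in[d].
\end{align*}
We set $\LCB_{c,t}(a,d+1)=0$ and $\bLCB_{c,t}(a)=(\LCB_{c,t}(a,i))_{i\in[d+1]}$. The optimistic counterparts of $\Rew$ and $\Con_i$ are
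\[
U=\sum_{t<\tau}q_t\UCB_{r,t}(A_t),\qquad L_i=\sum_{t<\tau}q_t\LCB_{c,t}(A_t,i).
\]
On the square-root scale, their errors are bounded by a multiple of the deterministic number
\[
w=\sqrt{\overline qK\ell\,(2+\ln T)}.
\]

\begin{lemma}\label{lem:conf}
With probability at least $1-2K(d+1)\lceil\sqrt T\rceil\delta$, the following hold for all $a\in\mathcal{A}$, $t\in[T]$ and $i\in[d]$:
\begin{gather}
\UCB_{r,t}(a)\ge r(a),\qquad \LCB_{c,t}(a,i)\le c(a,i),\label{eq:optimism}\\
\big|\sqrt U-\sqrt{\Rew}\big|\le9w,\qquad \big|\sqrt{L_i}-\sqrt{\Con_i}\big|\le9w.\label{eq:roots}
\end{gather}
\end{lemma}

The proof, in Appendix \ref{app:conf}, does not depend on how the actions are selected.

\subsection{Details on OA-UCB}\label{sec:alg}

Algorithm \ref{alg} displays OA-UCB, where $\bbeta=(1,\dots,1,0)\in\mathbb{R}^{d+1}$. The algorithm plays the action with the best optimistic reward net of resource costs, and updates the resource weights $\bmu_t\in\Delta_{d+1}$ by AdaHedge.\footnote{In Algorithm 1 of \citet{LC23}, the formula for $\rho_t$ is printed with a sum up to $d$ and with $\boldsymbol{\eta}_t$ in place of $\bmu_t$. We use the intended formula, which is the one stated and analyzed in their Appendix E.}

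\begin{algorithm}[htb]
\caption{OA-UCB \citep{LC23}}\label{alg}
\begin{algorithmic}[1]
\State Start from $\bmu_1=\frac1{d+1}\mathbf{1}$, $\bth_1=\mathbf{0}$ and $\eta_1=0$. Let $\kappa=\sqrt{\ln(d+1)}$.
\For{$t=1,\dots,T$}
\State Given $\hat Q_t$, play an action $A_t$ that maximizes
\[
\UCB_{r,t}(a)-\frac{\hat Q_t}{B}\,\bmu_t^\top\bLCB_{c,t}(a).
\]
\State Observe $q_t$ and the outcome. If a budget is exceeded, play $a_0$ from then on.
\State Compute $\bg_t=q_t\big(\bbeta-\frac{\hat Q_t}{B}\bLCB_{c,t}(A_t)\big)$ and
\[
\rho_t=\bmu_t^\top\bg_t+
\begin{cases}
-\min_{j\in[d+1]} g_{1,j},&t=1,\\[2pt]
\eta_t\ln\sum_{j=1}^{d+1}\mu_{t,j}e^{-g_{t,j}/\eta_t},&t\ge2.
\end{cases}
\]
\State Let $\bth_{t+1}=\bth_t-\bg_t$, $\ \eta_{t+1}=\eta_t+\rho_t/\kappa^2$, and $\mu_{t+1,j}\propto e^{\theta_{t+1,j}/\eta_{t+1}}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Performance Guarantees of OA-UCB}\label{sec:thm}

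The following is Theorem 2 of \citet{LC23}, with explicit constants in place of the $O(\cdot)$.

\begin{theorem}\label{thm:main}
Suppose that $|\hat Q_t-Q|\le\epsilon_t$ for every $t\in[T]$. With probability at least $1-3KTd\delta$, OA-UCB satisfies
\begin{align}
\OPT-\sum_{t=1}^{\tau-1}q_tR_t\le{}&30\left(\OPT\sqrt{\frac{\overline qK}{B}}+\sqrt{\overline qK\,\OPT}\right)\ln\frac1\delta\nonumber\\
&+\left(\frac1Q+\frac1B\right)\sum_{t=1}^{\tau-1}q_t\epsilon_t+3\left(\overline q+\frac{\overline q^2}{b}\right)\sqrt{(\tau-1)\ln(d+1)}.\label{eq:E}
\end{align}
\end{theorem}

Appendix \ref{app:main} contains the proof. It shows slightly more: the bound holds with $20\sqrt{\ell(2+\ln T)}$ in place of $30\ln(1/\delta)$, and with failure probability at most $2K(d+1)\lceil\sqrt T\rceil\delta$.

\subsection{Proof Sketch of Theorem \ref{thm:main}}\label{sec:sketch}

Once Lemma \ref{lem:conf} is available, the argument is deterministic. Let $E$ denote the sum of the two terms on line \eqref{eq:E}. The second of them comes from AdaHedge.

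\begin{lemma}\label{lem:oco}
On every sample path,
\[
\sum_{t<\tau}\bmu_t^\top\bg_t\le\min_{j\in[d+1]}\sum_{t<\tau}g_{t,j}+3\left(\overline q+\frac{\overline q^2}{b}\right)\sqrt{(\tau-1)\ln(d+1)}.
\]
\end{lemma}

Combined with the rule for choosing $A_t$, this shows that the optimistic reward keeps pace with the fraction of demand served, and with the optimistic fraction of each budget spent.

\begin{lemma}\label{lem:dual}
If \eqref{eq:optimism} holds, then $U+E\ge\varphi\cdot\OPT$, where
\[
\varphi=\max\Big\{\frac1Q\sum_{t<\tau}q_t,\ \frac{L_1}{B},\ \dots,\ \frac{L_d}{B}\Big\}.
\]
\end{lemma}

These two lemmas are proved in Appendices \ref{app:oco} and \ref{app:dual}. When the algorithm stops, it has served all the demand or exhausted a budget, so \eqref{eq:roots} gives $\sqrt\varphi\ge1-10w/\sqrt B$. Taking square roots in Lemma \ref{lem:dual} and using \eqref{eq:roots} again yields
\[
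\sqrt{\OPT}-\sqrt{\Rew+E}\le9w+10w\sqrt{\OPT/B}.
\]
Multiplying by $2\sqrt{\OPT}$ produces the two parts of the learning term.

\section{Conclusion}

The regret bound of OA-UCB follows from one martingale inequality, the triangle inequality applied to square roots, and a short primal-dual argument. Since Lemma \ref{lem:conf} holds for any rule that selects actions from past observations, it can be reused for other algorithms built on the same confidence bounds. It would be interesting to see whether the same change of scale shortens the analysis of contextual and combinatorial models with resource constraints.

\begin{thebibliography}{99}
\bibitem[Freedman(1973)]{Fre73}
D.~Freedman. Another note on the Borel--Cantelli lemma and the strong law, with the Poisson approximation as a by-product. \emph{Annals of Probability}, 1(6):910--925, 1973.
\end{thebibliography}

\appendix

\section{Proof for Theorem \ref{thm:main}}\label{app:main}

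\subsection{Proof for Lemma \ref{lem:dual}}\label{app:dual}

Let $\bu^*$ solve \eqref{eq:lp}, and put $\lambda=\OPT/Q\in[0,1]$. For $t<\tau$, the score of $A_t$ is at least the $\bu^*$-average of the scores of all actions. By \eqref{eq:optimism} and the feasibility of $\bu^*$, this gives
\[
\UCB_{r,t}(A_t)-\frac{\hat Q_t}{B}\,\bmu_t^\top\bLCB_{c,t}(A_t)\ge\lambda-\frac{\hat Q_t}{Q}\,\bmu_t^\top\bbeta .
\]
Add $\bmu_t^\top\bbeta\in[0,1]$ to both sides and multiply by $q_t$, to get
\[
q_t\UCB_{r,t}(A_t)+\bmu_t^\top\bg_t\ge\lambda q_t-q_t\epsilon_t/Q .
\]
Write $Q'=\sum_{t<\tau}q_t$, $P=\sum_{t<\tau}q_t\epsilon_t$ and $G_j=\sum_{t<\tau}g_{t,j}$. Summing over $t<\tau$, and using Lemma \ref{lem:oco} and the definition of $E$, we obtain
\begin{equation}\label{eq:dual}
U+E\ge\lambda Q'+P/B-\min_{j\in[d+1]}G_j .
\end{equation}
Since $G_{d+1}=0$, this gives $U+E\ge\lambda Q'=(Q'/Q)\,\OPT$. For $i\in[d]$, the bounds $\hat Q_t\ge Q-\epsilon_t$ and $0\le\LCB_{c,t}(A_t,i)\le1$ give $G_i\le Q'-QL_i/B+P/B$. Hence
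\[
\min_jG_j\le\lambda G_i+(1-\lambda)G_{d+1}\le\lambda Q'-(L_i/B)\,\OPT+P/B,
\]
and \eqref{eq:dual} gives $U+E\ge(L_i/B)\,\OPT$. \qed

\subsection{Completing the Proof}

Work on the event of Lemma \ref{lem:conf}. If $\tau=T+1$, then $\varphi\ge1$. If $\tau\le T$, then $\Con_i+\overline q>B$ for some $i\in[d]$, and so, by \eqref{eq:roots} and $\sqrt{\overline q}\le w$,
\[
\sqrt B\le\sqrt{\Con_i}+\sqrt{\overline q}\le\sqrt{L_i}+10w.
\]
In both cases $\sqrt\varphi\ge1-10w/\sqrt B$.

Put $Y=\Rew+E$. By \eqref{eq:roots}, $U+E\le(\sqrt{\Rew}+9w)^2+E\le(\sqrt Y+9w)^2$. Lemma \ref{lem:dual} therefore gives
\[
\sqrt Y+9w\ge\sqrt{\varphi\cdot\OPT}\ge\sqrt{\OPT}\,\big(1-10w/\sqrt B\big).
\]
For all $x,y\ge0$ we have $x-y\le2\sqrt x(\sqrt x-\sqrt y)$, because the two sides differ by $(\sqrt x-\sqrt y)^2$. Taking $x=\OPT$ and $y=Y$, we conclude that
\begin{equation}\label{eq:final}
\OPT-\Rew\le18w\sqrt{\OPT}+20w\,\frac{\OPT}{\sqrt B}+E .
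\end{equation}

It remains to put \eqref{eq:final} in the stated form. We may assume $3KTd\delta<1$. Then $\ell>1+\ln T$, so $w\le\ell\sqrt{2\overline qK}$, and $20\sqrt2<30$. For $T\ge3$ we have $\lceil\sqrt T\rceil\le3T/4$, so the failure probability $2K(d+1)\lceil\sqrt T\rceil\delta$ is at most $3KTd\delta$. For $T\le2$ the theorem holds on every sample path, since $\OPT\le2\overline q$ implies $\OPT\le\sqrt{2\overline q\,\OPT}$. \qed

\section{Proofs for Confidence Bounds}

\subsection{Proof for Lemma \ref{lem:conc}}\label{app:conc}

Fix $\gamma>-1$. By convexity, $(1+\gamma)^v\le1+\gamma v$ for $v\in[0,1]$. Hence
\[
\mathbb{E}\big[(1+\gamma)^{V_t}\mid\mathcal{H}_{t-1}\big]\le\exp\big(\gamma\,\mathbb{E}[V_t\mid\mathcal{H}_{t-1}]\big),
\]
so $(1+\gamma)^{S_n}e^{-\gamma M_n}$ is a nonnegative supermartingale that starts at $1$. Apply Ville's inequality with $\gamma=\pm1/(m+1)$ for $m=1,\dots,\lceil\sqrt T\rceil$. With probability at least $1-2\lceil\sqrt T\rceil\delta$, for all these $\gamma$ and all $n$,
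\[
\gamma(S_n-M_n)\le\ell+S_n\big(\gamma-\ln(1+\gamma)\big)\le\ell+\frac{S_n}{2}\sum_{k\ge2}|\gamma|^k=\ell+\frac{|\gamma|S_n}{2m}.
\]
Dividing by $|\gamma|$ and using both signs gives $|S_n-M_n|\le(m+1)\ell+S_n/(2m)$. This holds for all $m\le\lceil\sqrt T\rceil$ at once. Since $S_n/(2\ell)<T$, we may take $m=1+\lfloor\sqrt{S_n/(2\ell)}\rfloor$, which yields
\[
|S_n-M_n|\le\sqrt{2\ell S_n}+2\ell\le\rad(S_n,1).
\]
This proves the lemma. \qed

\subsection{Proof for Lemma \ref{lem:root}}\label{app:root}

Put $s=\sqrt{\ell/N}$. The claim is immediate if $\sqrt x+\sqrt v\le3s$. Otherwise
\[
|\sqrt x-\sqrt v|=\frac{|x-v|}{\sqrt x+\sqrt v}\le\frac{s\sqrt{2v}+4s^2}{\sqrt x+\sqrt v}\le\sqrt2\,s+\frac43s,
\]
which is at most $3s$. \qed

\subsection{Proof for Lemma \ref{lem:conf}}\label{app:conf}

Let $X_t$ stand for any one of the $d+1$ coordinates $R_t,C_{t,1},\dots,C_{t,d}$. Write $x(a)$ for its mean under action $a$, $\hat X_t(a)$ for its sample mean, and $Z_t(a)$ for its confidence bound (the UCB for the reward, the LCB for a resource). Let $\mathcal{H}_{t-1}$ be the history up to and including the choice of $A_t$, so that $\mathbb{E}[X_t\mid\mathcal{H}_{t-1}]=x(A_t)$. For each coordinate, apply Lemma \ref{lem:conc} to the $K$ sequences
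\[
V_t=X_t\mathbf{1}\{A_t=a\}\quad(a\ne a_0)\qquad\text{and}\qquad V_t=q_tX_t/\overline q .
\]
All $K(d+1)$ conclusions hold with the stated probability, and we work on that event.

For the sequence of action $a$, take $n=t-1$ and divide by the number of samples. This gives
\begin{equation}\label{eq:interval}
|x(a)-\hat X_t(a)|\le\rad\big(\hat X_t(a),N^+_{t-1}(a)\big).
\end{equation}
Inequality \eqref{eq:interval} also holds if $a=a_0$, where its left side is $0$, and if $a$ has no samples yet, where its right side is $4\ell\ge1$. Since $x(a)\in[0,1]$, this proves \eqref{eq:optimism}.

By definition, $Z_t(a)$ lies within the same radius of $\hat X_t(a)$. Two uses of Lemma \ref{lem:root} thus give $|\sqrt{Z_t(a)}-\sqrt{x(a)}|\le6\sqrt{\ell/N^+_{t-1}(a)}$. By the triangle inequality for the Euclidean norm,
\begin{align*}
\bigg|\sqrt{\sum_{t<\tau}q_tZ_t(A_t)}-\sqrt{\sum_{t<\tau}q_tx(A_t)}\bigg|
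&\le\sqrt{\sum_{t<\tau}q_t\Big(\sqrt{Z_t(A_t)}-\sqrt{x(A_t)}\Big)^2}\\
&\le6\sqrt{\overline q\,\ell\sum_{t<\tau}\frac1{N^+_{t-1}(A_t)}}\ \le\ 6w.
\end{align*}
The last step holds because each action contributes at most $1+\sum_{k=1}^{T}1/k\le2+\ln T$ to the sum. Finally, the conclusion of Lemma \ref{lem:conc} for $V_t=q_tX_t/\overline q$ at $n=\tau-1$, together with Lemma \ref{lem:root} for $N=1$, gives
\[
\bigg|\sqrt{\sum_{t<\tau}q_tx(A_t)}-\sqrt{\sum_{t<\tau}q_tX_t}\bigg|\le3\sqrt{\overline q\,\ell}\le3w .
\]
Adding the two bounds proves \eqref{eq:roots}. \qed

\section{Proof for OCO Performance Guarantee}\label{app:oco}

We prove Lemma \ref{lem:oco} by the method of \citet{REGK14}. Put $n=\tau-1$ and $\sigma=\overline q+\overline q^2/b$. We may assume $n\ge1$. Since $\hat Q_t/B\le\overline q/b$, the coordinates of $\bg_t$ lie in $[-\overline q^2/b,\overline q]$, an interval of length $\sigma$.

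All LCBs vanish at $t=1$, so $\bg_1=q_1\bbeta$ and $\rho_1>0$. By Jensen's inequality and induction, $\rho_t\ge0$ and $\eta_t>0$ for $t\ge2$. In particular the updates are well defined, and $\eta_t$ is nondecreasing. We also have $\rho_t\le\bmu_t^\top\bg_t-\min_jg_{t,j}\le\sigma$. Hoeffding's lemma gives $\eta_t\rho_t\le\sigma^2/8$ for $t\ge2$, and this is trivial for $t=1$. Squaring the recursion $\kappa^2\eta_{t+1}=\kappa^2\eta_t+\rho_t$ and summing, we get
\begin{equation}\label{eq:eta}
(\kappa^2\eta_{n+1})^2=\sum_{t\le n}\big(\rho_t^2+2\kappa^2\eta_t\rho_t\big)\le n\sigma^2(1+\kappa^2/4).
\end{equation}

Define $\Phi(\eta,\bth)=\eta\ln\big(\frac1{d+1}\sum_je^{\theta_j/\eta}\big)$ for $\eta>0$, and $\Phi(0,\bth)=\max_j\theta_j$. Then $\Phi(\eta,\bth)\ge\max_j\theta_j-\kappa^2\eta$. Also, $e^{\Phi}$ is the power mean of order $1/\eta$ of the numbers $e^{\theta_j}$, so $\Phi$ is nonincreasing in $\eta$. By the definitions of $\rho_t$ and $\bmu_t$,
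\[
\bmu_t^\top\bg_t=\rho_t+\Phi(\eta_t,\bth_t)-\Phi(\eta_t,\bth_{t+1})\le\rho_t+\Phi(\eta_t,\bth_t)-\Phi(\eta_{t+1},\bth_{t+1}).
\]
Sum over $t\le n$, and use $\sum_{t\le n}\rho_t=\kappa^2\eta_{n+1}$, $\Phi(\eta_1,\bth_1)=0$ and $\bth_{n+1}=-\sum_{t\le n}\bg_t$. This gives
\[
\sum_{t\le n}\bmu_t^\top\bg_t\le\kappa^2\eta_{n+1}-\Phi(\eta_{n+1},\bth_{n+1})\le2\kappa^2\eta_{n+1}+\min_j\sum_{t\le n}g_{t,j}.
\]
By \eqref{eq:eta} and $\kappa^2\ge\ln2>1/2$, we have $2\kappa^2\eta_{n+1}\le\sigma\sqrt{n(4+\kappa^2)}\le3\sigma\kappa\sqrt n$. \qed

\end{document}
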